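# A short proof of superlinear convergence for the R-regularized Newton scheme, under corrected hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** The R-regularized Newton scheme of Hintermüller and Wu is revisited near a limit point with positive definite generalized Hessians. Assuming that the unit step is tried first and that the tolerance of the angle test is small enough, we give a short, self-contained proof that the regularization weight becomes zero and that the iterates converge superlinearly. The proof covers the original scheme if the limit avoids the Huber threshold, and every such limit if the trust-region radius is given a positive lower bound. The published theorem has neither the restriction on the tolerance nor this alternative. Counterexamples show that it is false when either one is omitted.

**Keywords** Concave priors · Semismooth Newton method · Trust-region radius · Superlinear convergence

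## 1 Introduction

Concave priors are a common means of promoting sparsity in imaging, statistics and optimal control. After Huber smoothing the objective is continuously differentiable, but it may be nonconvex and its second derivative has jumps. Hintermüller and Wu [5] minimize it by a primal-dual semismooth Newton method with matrix $\tilde H+\beta\tilde R$. The weight $\beta$ is steered by a trust-region radius, and it is reset to 1 when the direction fails an angle test. Their main result [5, Theorem 3.8] states that, if the iterates converge to a stationary point with positive definite generalized Hessians, then the weight tends to zero and the rate is superlinear.

The proof is outlined in [5], with a reference to [4, Theorem 3.10] for the details. It passes through the definiteness of $\tilde R$, the convergence of an inner fixed-point iteration for a trust-region subproblem, and a Cauchy decrease estimate. Our comparison rests on this outline, and we make no claim about the theorem in [4].

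The proof given here needs none of these three ingredients. The regularized matrix is a convex combination of two matrices that are positive definite near the limit, so all trial directions tend to zero. As long as the radius stays away from zero, each update therefore removes a fixed amount from $\beta$, until $\beta=0$. This works for every stopping rule in the inner loop.

We do not prove the theorem exactly as printed, because in that form it is false. The radius may collapse if the limit lies on the Huber threshold, and the angle test may reject the Newton direction infinitely often. We show that these are the only two obstructions when the unit step is tried first. We also give a simple condition excluding each of them, and examples in which each occurs.

Several ideas are classical. The estimate for the Newton step is that of Qi and Sun [8]. The acceptance of the unit step goes back to Dennis and Moré [2] and, for semismooth gradients, to Facchinei [3]. The control of the radius in the smooth case is standard [7, Chap. 4], and a lower bound on the radius is a known device in semismooth trust-region methods; see [6]. For other algorithms, the eventual inactivity of the trust region is studied in [9], and the vanishing of a regularization parameter is obtained in [1] under additional conditions of Dennis–Moré type. All the estimates we need are proved below.

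Section 2 recalls the model and the algorithm. The convergence proof is given in Sect. 3. Section 4, on which the proof does not depend, contains the counterexamples.

## 2 Variational model and Newton scheme

### 2.1 Huberized model

Let $\Theta:\mathbb R^n\to\mathbb R$ be coercive and $C^2$ with positive definite Hessian, let $G$ be a matrix, and let $\alpha,\gamma>0$. The prior $\psi:[0,\infty)\to[0,\infty)$ is continuous, concave, strictly increasing, and $C^2$ on $(0,\infty)$. Put $\varphi(s)=s/\psi'(s)$. Up to a constant, the objective is

$$f(u)=\Theta(u)+\alpha\sum_j h((Gu)_j),\qquad h'(t)=\frac{t}{\varphi(\max(|t|,\gamma))}.$$

Operations on vectors are componentwise, and $D(v)$ is the diagonal matrix with diagonal $v$. The Euler–Lagrange system reads

$$\nabla\Theta(u)+\alpha G^\top p=0,\qquad p=h'(Gu).\tag{2.1}$$

Let $w(t)=1/\varphi(\gamma)$ for $|t|<\gamma$ and $w(t)=\psi''(|t|)$ for $|t|\ge\gamma$, so that $w=h''$ away from $\pm\gamma$. For a fixed $\varepsilon>0$, define

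$$\begin{aligned}H(u)&=\nabla^2\Theta(u)+\alpha G^\top D(w(Gu))G,\\ M(u)&=\nabla^2\Theta(u)+\alpha G^\top D\big(1/\varphi(\max(|Gu|,\gamma))\big)G+\varepsilon I.\end{aligned}$$

Since $\psi''\le0$, the function $w$ is lower semicontinuous and $H(u)\preceq M(u)$.

The generalized Hessians at $u$ are the convex combinations of limits of $\nabla^2f$ at points tending to $u$. The matrix $H(u)=\lim_{s\downarrow0}\nabla^2f((1+s)u)$ is one of them, and by lower semicontinuity it is the smallest. Hence they are all positive definite if and only if $H(u)\succ0$.

### 2.2 The algorithm

At an iterate $(u^k,p^k)$, put $g^k=\nabla f(u^k)$, $t=Gu^k$ and $m=\max(|t|,\gamma)$. An index $j$ is *active* if $|t_j|\ge\gamma$. For active $j$, let $\tilde p_j$ be the projection of $p^k_j$ onto $[-\psi'(m_j),\psi'(m_j)]$, and otherwise let $\tilde p_j=0$. The matrices of [5] are

$$\tilde R^k=\alpha G^\top D(r)G+\varepsilon I,\qquad \tilde H^k=M(u^k)-\tilde R^k,\qquad\text{where } r=\frac{\tilde p\,\varphi'(m)\,t}{\varphi(m)\,m}.$$

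The parameters satisfy $c>0$, $0<\rho_1\le\rho_2<1$, $0<\kappa_1<1<\kappa_2$, $0<\tau_1<1/2$, $\tau_1<\tau_2<1$, and

$$0<\epsilon_d\le\bar\epsilon_d:=\frac{C_l}{C_u+\alpha\|G\|^2/\varphi(\gamma)}.$$

Here $C_l$ and $C_u$ bound the spectrum of $\nabla^2\Theta$ on a compact set containing the iterates.

**Algorithm 2.1** ([5, Algorithm 3.6]) Start from $(u^0,p^0)$, a weight $\beta\ge0$ and a radius $\sigma>0$. For $k=0,1,\dots$:

1. Perform one or more passes through (a)–(c), according to any stopping rule, and call the last direction $d^k$.
   - (a) Solve $(\tilde H^k+\beta\tilde R^k)d=-g^k$. If the matrix is singular or $-(g^k)^\top d<\epsilon_d\|g^k\|\|d\|$, *reset* $\beta:=1$ and solve again.
   - (b) If $\beta=1$ and $d^\top\tilde R^kd>\sigma^2$, set $\sigma:=(d^\top\tilde R^kd)^{1/2}$ and go to step 2.
   - (c) Replace $\beta$ by the projection of $\beta+(d^\top\tilde R^kd-\sigma^2)/c$ onto $[0,1]$.
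2. Compute
$$\rho^k=\frac{f(u^k)-f(u^k+d^k)}{P^k},\qquad P^k=-(g^k)^\top d^k-\tfrac12(d^k)^\top\tilde H^kd^k.$$
Multiply $\sigma$ by $\kappa_1$ if $\rho^k<\rho_1$, and by $\kappa_2$ if $\rho^k>\rho_2$.
3. Choose $a^k>0$ such that $u^{k+1}=u^k+a^kd^k$ satisfies
$$f(u^{k+1})\le f(u^k)+\tau_1a^k(g^k)^\top d^k,\qquad \nabla f(u^{k+1})^\top d^k\ge\tau_2(g^k)^\top d^k.\tag{2.2}$$
4. Set $p^{k+1}=(t+Gd^k)/\varphi(m)-r\,Gd^k$.

Throughout, $a^k=1$ is taken whenever it satisfies (2.2). This convention is implicit in the outline in [5]. Without it, even Newton's method for a quadratic could take a fixed step $a<1$.

We consider infinite runs, with $g^k\ne0$. The radius at the start of iteration $k$ is denoted by $\sigma^k$. The statements $\beta^k\to0$ and $\beta^k=0$ refer to all values that the weight takes during iteration $k$.

The *safeguarded* algorithm has the additional instruction $\sigma:=\max(\sigma,\sigma_{\min})$ at the end of step 2, with any fixed $\sigma_{\min}>0$.

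## 3 Local superlinear convergence

In this section $(u^k,p^k)$ converges to a solution $(u^*,p^*)$ of (2.1) with $H(u^*)\succ0$. We write

$$e^k=u^k-u^*,\qquad \mu=\lambda_{\min}(H(u^*)),\qquad L=\lambda_{\max}(M(u^*)).$$

### 3.1 Two estimates

The first estimate treats all weights at once.

**Lemma 3.1** *Uniformly in $\beta\in[0,1]$,*

$$\tilde H^k+\beta\tilde R^k=(1-\beta)H(u^k)+\beta M(u^k)+o(1).\tag{3.1}$$

*The eigenvalues of this matrix and of $H(u^k)$ lie in $[\mu-o(1),L+o(1)]$.*

*Proof* The left-hand side equals $(1-\beta)\tilde H^k+\beta M(u^k)$, and

$$\tilde H^k-H(u^k)=\alpha G^\top D\big(1/\varphi(m)-w(t)-r\big)G.$$

The $j$th diagonal entry vanishes if $j$ is inactive. If $j$ is active, the identity $\psi''(s)=1/\varphi(s)-s\varphi'(s)/\varphi(s)^2$ shows that it equals

$$(h'(t_j)-\tilde p_j)\,\frac{\varphi'(m_j)t_j}{\varphi(m_j)m_j}.$$

The fraction is bounded. Since $h'(t_j)=\pm\psi'(m_j)$ belongs to the interval onto which $p_j^k$ is projected, $|h'(t_j)-\tilde p_j|\le|h'(t_j)-p^k_j|\to0$. This proves (3.1). The eigenvalue bounds follow from

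$$H(u^*)-o(1)I\preceq H(u^k)\preceq M(u^k)\to M(u^*).\qquad\square$$

The second estimate replaces Taylor's formula at $u^*$.

**Lemma 3.2** *As $e\to0$,*

$$\nabla f(u^*+e)=H(u^*+e)e+o(\|e\|),\qquad f(u^*+e)-f(u^*)=\tfrac12e^\top H(u^*+e)e+o(\|e\|^2).$$

*Proof* For small $e$ and each $j$, the numbers $(Gu^*)_j+s(Ge)_j$ with $0<s\le1$ lie in a single one of the intervals $(-\infty,-\gamma]$, $(-\gamma,\gamma)$, $[\gamma,\infty)$. On bounded parts of each interval $w$ is uniformly continuous. Hence $H(u^*+se)=H(u^*+e)+o(1)$ uniformly in $s\in(0,1]$. Insert this into

$$\nabla f(u^*+e)=\int_0^1H(u^*+se)e\,ds,\qquad f(u^*+e)-f(u^*)=\int_0^1(1-s)\,e^\top H(u^*+se)e\,ds.\qquad\square$$

### 3.2 The convergence theorem

**Theorem 3.3** (Local superlinear convergence) *Let Algorithm 2.1, safeguarded or not, try the unit step first. Let its iterates converge to a solution $(u^*,p^*)$ of (2.1) at which all generalized Hessians of $f$ are positive definite. Then $\beta^k\to0$ if and only if both of the following hold:*

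- (A) *only finitely many resets occur;*
- (R) $\inf_k\sigma^k>0$.

*In that case $\beta^k=0$ and $a^k=1$ for all large $k$, and*

$$\|u^{k+1}-u^*\|=o(\|u^k-u^*\|).$$

*Moreover, (A) holds if $\epsilon_d<\sqrt{\mu/L}$, and (R) holds if $|(Gu^*)_j|\ne\gamma$ for all $j$.*

*Proof* By Lemma 3.1, for large $k$ all systems in step 1(a) are positive definite. Their solutions are $O(\|g^k\|)$ and thus tend to zero uniformly.

*Step 1: (A) and (R) imply $\beta^k=0$ for large $k$.* Let $\underline\sigma=\inf_k\sigma^k$. For large $k$ there is no reset, and every trial direction satisfies $d^\top\tilde R^kd\le\underline\sigma^2/2$, because $\tilde R^k$ is bounded. So step 1(b) does not apply, and every pass replaces $\beta$ by a number not exceeding

$$\max\big(\beta-\underline\sigma^2/(2c),\,0\big).$$

After finitely many passes the weight is zero, and it stays zero.

*Step 2: $\beta^k\to0$ implies (A), (R) and the rate.* Condition (A) is immediate. By (3.1), the matrix $B^k$ that produces $d^k$ is $H(u^k)+o(1)$. Lemma 3.2 therefore gives

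$$e^k+d^k=(B^k)^{-1}(B^ke^k-g^k)=o(\|e^k\|).\tag{3.2}$$

Put $q_k=(e^k)^\top H(u^k)e^k\ge(\mu-o(1))\|e^k\|^2$. Applying Lemma 3.2 to $e^k$ and to $e^k+d^k$, we obtain

$$\begin{aligned}-(g^k)^\top d^k&=q_k+o(q_k),& f(u^k)-f(u^k+d^k)&=\tfrac12q_k+o(q_k),\\ \nabla f(u^k+d^k)^\top d^k&=o(q_k),& P^k&=\tfrac12q_k+o(q_k).\end{aligned}$$

As $\tau_1<1/2$ and $\tau_2>0$, the unit step satisfies (2.2) for large $k$, and (3.2) is the asserted rate. Also $\rho^k\to1$, so the radius is eventually nondecreasing. This gives (R).

*Step 3: the sufficient conditions.* For a symmetric matrix $B\succ0$ we have $\|Bd\|^2\le\lambda_{\max}(B)\,d^\top Bd$ and $\lambda_{\min}(B)\|d\|^2\le d^\top Bd$. Hence

$$\frac{d^\top Bd}{\|Bd\|\|d\|}\ge\sqrt{\lambda_{\min}(B)/\lambda_{\max}(B)}.\tag{3.3}$$

Together with Lemma 3.1, this yields (A) if $\epsilon_d<\sqrt{\mu/L}$.

If $|(Gu^*)_j|\ne\gamma$ for all $j$, then $f$ is $C^2$ near $u^*$ with Hessian $H$. Taylor's formula gives $f(u^k)-f(u^k+d^k)=P^k+o(\|d^k\|^2)$. If $\beta$ is the weight that produces $d^k$, then by (3.1)

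$$P^k=\tfrac12(d^k)^\top H(u^k)d^k+\beta(d^k)^\top\big(M(u^k)-H(u^k)\big)d^k+o(\|d^k\|^2)\ge\big(\tfrac\mu2-o(1)\big)\|d^k\|^2.$$

Thus $\rho^k\to1$, and (R) follows as before. □

Since the safeguard enforces (R), we arrive at the corrected form of [5, Theorem 3.8].

**Corollary 3.4** *Under the assumptions of Theorem 3.3, let $\epsilon_d<\sqrt{\mu/L}$. Suppose that $|(Gu^*)_j|\ne\gamma$ for all $j$, or that the algorithm is safeguarded. Then $\beta^k=0$ for all large $k$, and $u^k\to u^*$ superlinearly.*

For the value $\epsilon_d=10^{-8}$ used in [5], the condition on the tolerance is $L/\mu<10^{16}$.

## 4 Counterexamples

Each run below satisfies all hypotheses of [5, Theorem 3.8], takes unit steps only, and fails to converge superlinearly. The algorithm is not safeguarded.

### 4.1 Collapse of the radius

Take $n=4$, $\psi(s)=s$ and $\gamma=1$, and write $\mathbf 1=(1,1,1,1)^\top$. For symmetric positive definite circulant matrices $A$ and $V$, set

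$$G=\sqrt\varepsilon\,V^{-1/2},\qquad z=\mathbf 1-Gu,\qquad \Theta(u)=\tfrac12z^\top Az+\alpha\mathbf 1^\top z.$$

The objective is strongly convex, with $u^*=G^{-1}\mathbf 1$, $p^*=\mathbf 1$ and $H(u^*)=GAG\succ0$. Where all $z_j<2$,

$$f(u)-f(u^*)=\tfrac12z^\top Az+\tfrac\alpha2\|\max(z,0)\|^2,$$

and $j$ is active if and only if $z_j\le0$.

Start with $p^0=\mathbf 1$. Under unit steps, step 4 gives $p_j^{k+1}=1$ if $j$ was active, and $p_j^{k+1}=1-z_j^{k+1}$ otherwise. By induction $\tilde p_j=1$ at every active index, and $p^k\to p^*$ if $z^k\to0$.

Let $E$ be the diagonal projection onto the active indices. Then $\tilde H=G\hat HG$, $\tilde R=G\hat RG$ and $g=-G\hat Hz$, where

$$\hat H=A+\alpha(I-E),\qquad \hat R=V+\alpha ED(m)^{-1}.$$

The trial point $z^+=z-Gd$ and the predicted reduction are given by

$$(\hat H+\beta\hat R)z^+=\beta\hat Rz,\qquad P=\tfrac12z^\top\hat Hz-\tfrac12(z^+)^\top\hat Hz^+.\tag{4.1}$$

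These formulas are invariant under cyclic shifts of the coordinates.

**Example 4.1** (Failure for every inner stopping rule) Let $v=(1,-1,1,-1)^\top$ and $W=I-vv^\top/6$, whose eigenvalues are $1$ and $1/3$. Choose

$$\alpha=61,\qquad A=2I-W,\qquad V=61W,\qquad\beta^0=1/61,$$

and $\rho_1=\rho_2=0.999$, $\kappa_1=1/21$, $\tau_1=0.1$, $\tau_2=0.9$, $\epsilon_d=10^{-8}$. The tolerance is admissible, since $\bar\epsilon_d=1/188$.

Start at $z^0=s(0,7,2,1)^\top$ with $s=1/10$. Then $m=\mathbf 1$ and $E=\operatorname{diag}(1,0,0,0)$, and (4.1) becomes the diagonal system

$$(63I-60E)z^+=Wz^0=s(1,6,3,0)^\top.$$

Its solution

$$z^+=\frac s{21}(7,2,1,0)^\top$$

is a cyclic shift of $z^0/21$. The Newton matrix has condition number at most $63$, so by (3.3) there is no reset.

Using $\hat Hz^0=s(-1,435,123,63)^\top$, we find, in units of $s^2$,

$$\begin{aligned}f(u)-f(u+d)&=1677\cdot\tfrac{440}{441},& P&=1677\cdot\tfrac{440}{441}+\tfrac{61}{18},\\ -g^\top d&=3354-\tfrac{986}{21},&\nabla f(u+d)^\top d&=\tfrac{3354}{441}-\tfrac{986}{21}.\end{aligned}$$

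Thus the unit step satisfies (2.2), and $\rho^0<0.998<\rho_1$.

Choose $\sigma^0=((d^0)^\top\tilde R^0d^0)^{1/2}$. Then step 1(c) leaves $\beta$ unchanged, so all passes coincide. The next radius is $\sigma^0/21$, and the next state is a shifted copy of the first, scaled by $1/21$. By induction,

$$\beta^k=\frac1{61},\qquad\|u^{k+1}-u^*\|=\frac1{21}\|u^k-u^*\|\qquad\text{for all }k.$$

In this run the inner iteration is always at its fixed point, so solving it more accurately cannot help. The next example shows that the unusual values of $\rho_1$ and $\kappa_1$ are not the cause either.

**Example 4.2** (Failure with standard parameters) As in the experiments of [5], use one pass per iteration and

$$c=1,\quad\rho_1=\kappa_1=\tfrac14,\quad\rho_2=\tfrac34,\quad\kappa_2=2,\quad\tau_1=0.1,\quad\tau_2=0.9.$$

Let $\alpha=1$ and $A=\delta I$ with a small $\delta>0$. Let $V$ have first row $(254,224,195,224)$; its eigenvalues are $897,59,59,1$. The Newton matrices are bounded and dominate $GAG$, so by (3.3) we can choose an admissible $\epsilon_d$ for which no reset occurs.

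Suppose that $|\beta-\delta|\le\delta^2$ and that, up to a cyclic shift,

$$z=sy,\qquad 0<s\le\delta^2,\qquad y_2=1,\qquad-100\delta\le y_1<0,\qquad 0<y_3,y_4\le100\delta.\tag{4.2}$$

All $O$-terms below are uniform under these conditions. With $z^+=sx$, system (4.1) reads

$$(\delta/\beta+1/m_1)x_1+(Vx)_1=(Vy)_1+y_1/m_1,\qquad(1+\delta)x_i=\beta\,(V(y-x))_i\quad(i=2,3,4).$$

Its coefficients differ by $O(\delta)$ from those of the nonsingular system $2x_1+(Vx)_1=224$, $x_2=x_3=x_4=0$. Hence $x=(\tfrac78,0,0,0)^\top+O(\delta)$, and the last three equations give

$$(x_2,x_3,x_4)=\delta\,\big(58,\tfrac{427}8,-1\big)+O(\delta^2).$$

For small $\delta$, the vector $z^+$ therefore satisfies (4.2) again, with $s$ multiplied by $\frac78+O(\delta)$.

In units of $s^2$ and up to $O(\delta)$,

$$f(u)-f(u+d)=\tfrac{15}{128},\qquad P=\tfrac12,\qquad-g^\top d=1,\qquad\nabla f(u+d)^\top d=\tfrac{49}{64}.$$

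So the unit step is accepted, and $\rho=\frac{15}{64}+O(\delta)<\rho_1$.

Start from (4.2) with $\beta^0=\delta$ and $\sigma^0=\delta^2$. Then $s$ and $\sigma$ decrease geometrically, and each iteration changes $\beta$ by $O(s^2+\sigma^2)$. The total change is $O(\delta^4)$, which preserves $|\beta-\delta|\le\delta^2$ and closes the induction. The convergence is only linear, for an open set of starting points $u^0$.

### 4.2 Rejection of the Newton direction

Condition (A) can fail even when $f$ is smooth near $u^*$.

**Example 4.3** Fix $\epsilon_d\in(0,1/10]$ and put $\delta=\epsilon_d/4$. Take $n=2$, $G=(0\ \ 1)$, $u^*=(0,1)^\top$, and

$$\alpha=c=1,\qquad\gamma=\tfrac12,\qquad\varepsilon=10^{-4},\qquad\tau_2=1-\delta^2/4.$$

Let $\psi$ be an admissible prior with $\psi'(s)=1-(1-\delta^2)(s-1)$ on $(0,3/2]$. With $b=(1,\delta)^\top$, $b_\perp=(-\delta,1)^\top$ and a small $\eta>0$, define

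$$C(e)=\tfrac13x^3+\eta xy^2,\qquad x=b^\top e,\quad y=b_\perp^\top e.$$

Set $\Theta(u^*+e)=\frac12\|e\|^2-e_2+C(e)$, where $C$ is cut off outside a neighborhood of $0$ so small that $\frac12I\preceq\nabla^2\Theta\preceq2I$. Then $\bar\epsilon_d\ge1/10$. Near $u^*$ the objective is a cubic polynomial, and

$$H(u^*)=\operatorname{diag}(1,\delta^2),\qquad M(u^*)=\operatorname{diag}(1+\varepsilon,2+\varepsilon).$$

The cosine of the angle between $b$ and $H(u^*)^{-1}b$ is $2\delta/(1+\delta^2)<\epsilon_d/2$. For $e\ne0$, the vector

$$\nabla C(e)=(x^2+\eta y^2)b+2\eta xy\,b_\perp$$

is nonzero and makes an angle of at most $\arctan\sqrt\eta$ with $b$. If $\eta$ is small, then near $u^*$ the Newton direction fails the angle test whenever the gradient has this form.

Start close to $u^*$, with $u^0\ne u^*$, $p^0=\psi'(u_2^0)$, $\beta^0=0$ and $\sigma^0=2$. Since $\psi'$ is affine near $1$, unit steps preserve $p^k=\psi'(u^k_2)$, and so $\tilde H^k=\nabla^2f(u^k)$. Every matrix $B$ in step 1(a) then satisfies

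$$\tfrac{\delta^2}3B\preceq\nabla^2f(u^k)\preceq B.$$

By Taylor's formula, the unit step satisfies (2.2) and $\rho^k>\rho_2$. Consequently $\sigma^k\ge2$, and every pass ends with $\beta=0$. Only two kinds of iteration occur:

- The Newton direction passes the test. Then $e^{k+1}=O(\|e^k\|^2)$ and $g^{k+1}=\nabla C(d^k)\ne0$.
- It is rejected, and the direction with weight 1 is used, which passes by (3.3). Then $e^{k+1}=\Lambda e^k+O(\|e^k\|^2)$, where $\Lambda=I-M(u^*)^{-1}H(u^*)$ is diagonal with entries in $(0,1)$.

In both cases the error contracts without vanishing, so the run is infinite and converges to $u^*$. An iteration of the first kind is always followed by one of the second. Hence

$$\limsup_{k\to\infty}\frac{\|e^{k+1}\|}{\|e^k\|}\ge\lambda_{\min}(\Lambda)>0.$$

## References

1. Alphonse, A., Dvurechensky, P., Sirotenko, C.: Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069 (2026)
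2. Dennis, J.E. Jr., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comput. **28**, 549–560 (1974)
3. Facchinei, F.: Minimization of SC¹ functions and the Maratos effect. Oper. Res. Lett. **17**, 131–137 (1995)
4. Hintermüller, M., Wu, T.: Nonconvex TV$^q$-models in image restoration: analysis and a trust-region regularization based superlinearly convergent solver. SIAM J. Imaging Sci. **6**, 1385–1415 (2013)
5. Hintermüller, M., Wu, T.: A superlinearly convergent R-regularized Newton scheme for variational models with concave sparsity-promoting priors. Comput. Optim. Appl. **57**, 1–25 (2014)
6. Jiang, H., Fukushima, M., Qi, L., Sun, D.: A trust region method for solving generalized complementarity problems. SIAM J. Optim. **8**, 140–157 (1998)
7. Nocedal, J., Wright, S.: Numerical Optimization, 2nd edn. Springer, New York (2006)
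8. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
9. Zhang, C., Xiao, R., Huang, W., Jiang, R.: Riemannian trust region methods for SC¹ minimization. arXiv:2307.00490 (2023)
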